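# Linear programs for resource sharing with local limits: how many agents does a random arrival displace?

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider $m$ independent and identically distributed agents sharing $p$ resources through a linear program. Each agent has one decision variable, a local upper limit, and a consumption profile from a finite set $V$. We determine the expected number of incumbents whose share is changed by one further arrival, for the worst distribution and budget. If the limits lie in $[1,R]$ and $m$ is large, this number is of order $\min\{R,\sqrt m\}$ when $V$ is series-parallel, and of order $\min\{R,m\}$ for every other $V$, with constants depending on $V$. The result covers two-sided markets, and packing problems whose slack columns are counted among the profiles. In the series-parallel case the bound $4\sqrt m+4p$ holds for arbitrary finite limits. In all other cases, which occur already with two resources, a random arrival can be as disruptive as an adversarial one, up to a constant factor. We interpret the result in electric vehicle charging.

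## I. INTRODUCTION

Electricity markets, charging infrastructures and freight services allocate fixed resources to populations that grow over time. If the allocation is kept optimal, an arrival may force the operator to revise shares that have already been announced. It is therefore useful to know how much revision to expect when the distribution of the agents is unknown.

Falsone, Margellos, Garatti and Prandini [1] studied this question for linear programs with non-negative variables. Applying the scenario approach [3] to the dual, they proved that a large population is unlikely to be affected by an arrival. They proposed local upper limits as the next step. That case was treated in [2], which shows that the a priori guarantee is lost and gives tight a posteriori bounds on the probability of a change. These bounds concern whether the allocation changes, and leave open *how many* agents are affected. Without local limits the answer is at most $2p$, since a vertex has at most $p$ nonzero variables. With limits, a bound on this number is the natural remaining candidate for an a priori guarantee.

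Two other lines of research are relevant. The first concerns worst-case instances. Proximity theorems [5] bound the distance between optimal solutions. In the framework of average sensitivity [6], Kumabe and Yoshida [7] exhibit a knapsack instance in which deleting a random item changes linearly many decisions. That instance needs the large items to fill the budget exactly, a coincidence that independent sampling makes unlikely. The second line is qualitative: in series-parallel networks, any two arcs are substitutes or complements [8], [9], [10].

We determine the order of the best a priori guarantee for scalar agents, for every finite set of profiles, in the two models of Section II. For series-parallel profiles, an arrival displaces at most $4\sqrt m+4p$ incumbents in expectation, and the order $\sqrt m$ is attained. For every other set of profiles, we construct populations in which, with any prescribed confidence, an arrival displaces a constant fraction of the incumbents with any prescribed probability below one. The local limits in these populations differ by a factor of order $m$, and this is necessary. To our knowledge, neither the upper bound nor the dichotomy was known.

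The upper bound combines the monotonicity of [9], [10], the covariance argument for influences of monotone Boolean functions [11], and a semiconvexity property in the number of agents. We derive this property from an exchangeability identity of the kind used in wait-and-judge theory [4]. The lower bound starts from the contrast between large and small agents in [7]. It then makes the optimal solution oscillate, in the spirit of Zadeh's networks [12], in a way that survives sampling noise with a fixed number of resources.

Section II formulates the problem, and Section III collects the linear programming tools. Section IV proves the main results and interprets them. Section V gives two small examples, and Section VI concludes.

## II. PROBLEM STATEMENT

Let $V\subset\mathbb R^p$ be a nonempty finite set of nonzero, pairwise non-parallel vectors, called *profiles*. Agent $i$ is described by $\delta_i=(a_i,c_i,d_i)$, consisting of a column $a_i$, a cost $c_i\in\mathbb R$ and a limit $d_i\in(0,\infty)$. Consider

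$$
\mathcal P_m:\quad \min_x\ \sum_{i=1}^m c_ix_i\quad\text{subject to:}\quad \sum_{i=1}^m a_ix_i\ \bowtie\ b,\qquad 0\le x_i\le d_i. \tag{1}
$$

We treat two models.

- In the *exchange model*, $\bowtie$ is $=$, and $a_i\in V\cup(-V)$.
- In the *packing model*, $\bowtie$ is $\le$, $b\ge0$, and $a_i\in V$. Here $V\subset\mathbb R_+^p$ is required to contain the coordinate vectors, which are the columns of the slack variables.

The tuples $\delta_1,\delta_2,\ldots$ are i.i.d. with distribution $\mathbb P$. As in [1], we impose the following condition.

*Assumption 1:* For every $n\ge1$, the program $\mathcal P_n$ almost surely is feasible and has a unique minimizer $x^n$. □

The budget $b$ does not change when an agent arrives. The number of *displaced* incumbents is

$$
D_m=\big|\{i\le m:\ x_i^{m+1}\ne x_i^m\}\big|.
$$

For $R\ge1$, let $\overline D(m,R)$ be the supremum of $\mathbb E D_m$ over all $b$ and $\mathbb P$ satisfying Assumption 1 with $d\in[1,R]$ almost surely. Our objective is to find its order of growth.

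The answer depends on the linear dependencies among the profiles. We call $V$ *series-parallel* if its matroid has no minor isomorphic to $U_{2,4}$ or $M(K_4)$. Explicitly, there must be no linearly independent $C\subset V$ such that, modulo $\operatorname{span}C$, either

- four profiles become pairwise non-parallel nonzero vectors of a plane, or
- six profiles have the same dependent subsets as the columns of the oriented incidence matrix of the complete graph $K_4$.

We write

$$
\varphi(m)=\begin{cases}\sqrt m&\text{if $V$ is series-parallel},\\ m&\text{otherwise}.\end{cases}
$$

## III. LINEAR PROGRAMMING RESULTS

### A. Circuits

A *circuit* of a matrix is a nonzero kernel vector of minimal support. We use four classical facts.

1. Every kernel vector $y$ is a sum of circuits $z$ that *conform* to it, meaning that $z_jy_j>0$ whenever $z_j\neq0$ [13].
2. A matroid with no $U_{2,4}$ or $M(K_4)$ minor is the cycle matroid of a graph with no $K_4$ minor [14], [15].
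3. Two real representations of a cycle matroid differ only by a linear isomorphism of their spans and nonzero scalings of the vectors [15, Ch. 6].
4. In a graph with no $K_4$ minor, all cycles through two given edges traverse them with the same relative orientation [8].

The circuits of an incidence matrix are the multiples of signed cycles. Hence Facts 2–4 imply that, for series-parallel $V$ and $v,v'\in V$, the product $z_vz_{v'}$ has the same sign in all circuits of $V$ containing both profiles.

*Proposition 1:* Suppose that $\mathcal P_m$ and $\mathcal P_{m+1}$ have unique minimizers.

i) Each minimizer has at most $p$ agents strictly between their bounds.

ii) If all limits lie in $[1,R]$, then $D_m\le2p+\Gamma R$, where $\Gamma$ depends only on $V$.

iii) If $V$ is series-parallel, there are signs $s(a,a')\in\{-1,1\}$, depending only on $V$, such that $s(a_i,a_{m+1})(x_i^{m+1}-x_i^m)\ge0$ for all $i\le m$. □

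*Proof:* Part i) holds because a unique minimizer is a vertex.

Include the slack variables, if any, and decompose $x^{m+1}-(x^m,0)$ into conforming circuits. Suppose that one of them, $z$, vanishes at the newcomer. Then $x^m+z$ is feasible for $\mathcal P_m$, and $x^{m+1}-z$ is feasible for $\mathcal P_{m+1}$. Uniqueness gives both $c^\top z>0$ and $c^\top z<0$, a contradiction. Every circuit in the decomposition is therefore positive at the newcomer.

Each circuit either consists of two parallel columns, with entries of equal modulus, or is a circuit of $V$ up to the signs of the columns. The sign property above now gives iii).

There are finitely many such circuits up to scaling and relabelling, so $\|z\|_1\le\Gamma z_{m+1}$ for some $\Gamma$ depending on $V$. Summing over the decomposition bounds the total movement by $\Gamma R$. By i), all but $2p$ displaced agents move from one bound to the other, hence by at least one. This proves ii). ∎

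The next proposition lets us prescribe priorities while keeping the costs continuously distributed.

*Proposition 2:* Fix finitely many classes of agents, each with a column and three numbers $c^{(1)},c^{(2)},c^{(3)}$. There is $\eta>0$ with the following property. In any program (1) formed from these classes, with costs

$$
c_i=c_i^{(1)}+\eta c_i^{(2)}+\eta^2c_i^{(3)}+\eta^3\zeta_i,\qquad \zeta_i\in[0,1], \tag{2}
$$

every minimizer lexicographically minimizes $L(x)=\big(\sum_i c_i^{(k)}x_i\big)_{k=1,2,3}$. □

*Proof:* A circuit with $\|z\|_1=1$ involves at most $p+1$ variables and is determined up to sign by their columns. Thus $L(z)$ ranges over a finite set that does not depend on the program. Choose $\eta$ so that every lexicographically negative $(t_1,t_2,t_3)$ in this set satisfies $t_1+\eta t_2+\eta^2t_3<-\eta^3$.

If a feasible point is not lexicographically optimal, Fact 1 provides a feasible circuit direction with lexicographically negative $L(z)$. This direction strictly decreases the cost (2). ∎

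### B. The dual problem

The dual of $\mathcal P_n$ amounts to minimizing the convex function

$$
\Phi_n(\lambda)=\lambda^\top b+\sum_{i=1}^n d_i\max\{0,-c_i-\lambda^\top a_i\},
$$

over $\mathbb R^p$ in the exchange model and over $\mathbb R_+^p$ in the packing model. Let $\lambda_n$ be the minimizer of least Euclidean norm. An agent is *priced out* at $\lambda$ if $c+\lambda^\top a>0$. By complementary slackness, an agent priced out at $\lambda_n$ has $x_i^n=0$. Conversely, $x_i^n=0$ implies $c_i+\lambda_n^\top a_i\ge0$.

*Proposition 3:* Suppose that $\mathcal P_n$ is feasible. Agent $n+1$ is priced out at $\lambda_n$ if and only if it is priced out at $\lambda_{n+1}$. In that case $\lambda_{n+1}=\lambda_n$. □

*Proof:* If the agent is priced out at $\lambda_n$, then $\Phi_{n+1}\ge\Phi_n$ with equality at $\lambda_n$. The minimizers of $\Phi_{n+1}$ thus form a subset of those of $\Phi_n$ containing $\lambda_n$, and $\lambda_{n+1}=\lambda_n$.

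If it is priced out at $\lambda_{n+1}$, the two functions agree near $\lambda_{n+1}$. By convexity this point minimizes $\Phi_n$. It has locally, and hence globally, least norm in the convex set of minimizers of $\Phi_n$. Again $\lambda_{n+1}=\lambda_n$. ∎

## IV. PROBABILISTIC DISPLACEMENT BOUNDS

### A. A scenario estimate

Let $y_n(\delta)$ be the probability that a fixed tuple $\delta$ is priced out at $\lambda_n$. The following estimate holds for every $V$, and does not involve $p$.

*Proposition 4:* Under Assumption 1, for $m\ge16$,

$$
\int|y_m-y_{m-1}|\,d\mathbb P\le\frac{10}{3\sqrt m}.\qquad\square
$$

*Proof:* Let $k_n$ be the number of agents among the first $n$ that are priced out at $\lambda_n$. Let $U(\lambda)$ be the probability that a fresh agent is priced out at $\lambda$. Exchangeability and Proposition 3 give, for every non-negative measurable $\psi$,

$$
\mathbb E\big[k_{n+1}\psi(\lambda_{n+1},k_{n+1})\big]=(n+1)\,\mathbb E\big[U(\lambda_n)\psi(\lambda_n,k_n+1)\big], \tag{3}
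$$

where the left integrand is zero if $k_{n+1}=0$.

Fix a measurable set $X$ of tuples. Let $G(\lambda)\le U(\lambda)$ be the probability that a fresh agent lies in $X$ and is priced out at $\lambda$. Put

$$
s_n=\mathbb E\,G(\lambda_n)=\int_Xy_n\,d\mathbb P\in[0,\mathbb P(X)].
$$

For $n\ge2$, apply (3) with $\psi=1/k$ and with $\psi=G/k$. Apply it also with $\psi=G/U$ and $n-1$ in place of $n$, reading $0/0$ as $0$. With $G$ and $U$ evaluated at $\lambda_n$, this gives

$$
\mathbb E\frac{U}{k_n+1}\le\frac1{n+1},\qquad s_{n+1}\ge\mathbb E\frac{(n+1)UG}{k_n+1},\qquad s_{n-1}=\mathbb E\frac{k_nG}{nU}.
$$

For $U>0$, the arithmetic-geometric mean inequality yields

$$
\frac{(n+1)U}{k+1}+\frac{k}{nU}\ge2\sqrt{\frac{k}{k+1}}\ge2-\frac2{k+1}.
$$

Writing $\Delta_n=s_n-s_{n-1}$ and using $G\le U$, we obtain

$$
\Delta_{n+1}-\Delta_n\ge-\frac2{n+1}. \tag{4}
$$

Let $\ell=\lceil\sqrt m\rceil$, so that $m-\ell+2\ge3m/4$. For $0\le j<\ell$, (4) implies $\Delta_{m+j}\ge\Delta_m-2j/m$ and $\Delta_{m-j}\le\Delta_m+8j/(3m)$. Summing over $j$ and telescoping,

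$$
\Delta_m\le\frac{\mathbb P(X)}\ell+\frac{\ell-1}m,\qquad -\Delta_m\le\frac{\mathbb P(X)}\ell+\frac{4(\ell-1)}{3m}.
$$

Use the first inequality for $X=\{y_m>y_{m-1}\}$ and the second for its complement, and add. ∎

### B. Effect of an arrival for series-parallel profiles

*Theorem 1:* Let $V$ be series-parallel. In either model, under Assumption 1, for every $m\ge1$,

$$
\mathbb E D_m\le4\sqrt m+4p. \tag{5}
$$

In particular, for $\varepsilon,\beta\in(0,1)$, with confidence at least $1-\beta$ over the incumbents, an arrival displaces at most $(4\sqrt m+4p)/(\varepsilon\beta)$ of them with probability at least $1-\varepsilon$. □

*Proof:* The second claim follows from (5) by Markov's inequality. Since $D_m\le m$, we may assume $m\ge16$.

We may also assume that $c$ has a density conditionally on $(a,d)$. Indeed, add independent uniform noise of vanishing amplitude to the costs. Unique minimizers of linear programs are unchanged by sufficiently small cost perturbations, so bounded convergence transfers (5) to the original distribution.

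Almost surely, at most $p$ agents then have $c_i+\lambda_n^\top a_i=0$. Otherwise the costs of some $p+1$ agents would lie in a proper subspace determined by their columns.

Fix the tuple $\delta$ of one incumbent. Let $I'$ indicate that its share is zero in the presence of $m-1$ other random agents. Let $I''$ indicate the same after one more arrives. For almost every $\delta$, Proposition 1 iii) splits the possible columns into two sets. Arrivals from the first set cannot decrease this indicator, and arrivals from the second cannot increase it.

Let $N_j$ indicate that the $j$-th of the $m$ other agents belongs to the first set, the newcomer being the $m$-th. Put $q=\mathbb EN_j$, $\pi_+=\Pr(I''>I')$ and $\pi_-=\Pr(I''<I')$. The variable $I'$ is independent of $N_m$, and $I''$ is symmetric in the other agents. Hence, by the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\min\{\pi_+,\pi_-\}&\le(1-q)\pi_++q\pi_-=\mathbb E[(I''-I')(N_m-q)]\\
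&=\frac1m\operatorname{Cov}\Big(I'',\sum_{j=1}^mN_j\Big)\le\frac1{4\sqrt m}.
\end{aligned}
$$

It follows that

$$
\Pr(I'\ne I'')=2\min\{\pi_+,\pi_-\}+|\pi_+-\pi_-|\le\frac1{2\sqrt m}+|\mathbb EI''-\mathbb EI'|. \tag{6}
$$

By Proposition 3, $y_m(\delta)$ is the probability that the incumbent is priced out in the program containing it and $m$ others. Thus $\mathbb EI''-y_m(\delta)$ is the probability that it has zero share and zero reduced cost. By exchangeability, the integral of this quantity over $\delta$ is at most $p/(m+1)$. Likewise, $\mathbb EI'-y_{m-1}(\delta)$ is non-negative with integral at most $p/m$.

By Proposition 1 i), at most $2p$ displaced agents have a positive share both before and after the arrival. Integrating (6) and applying Proposition 4, we conclude that

$$
\mathbb ED_m\le2p+m\Big(\frac1{2\sqrt m}+\frac{10}{3\sqrt m}+\frac{2p}m\Big)\le4\sqrt m+4p.\qquad∎
$$

### C. Matching lower bounds

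*Theorem 2:* Fix $V$, either model, and $\varepsilon,\beta\in(0,1)$. There are $\gamma>0$ and $M_0$ such that the following holds for every integer $M\ge M_0$ and every $R\ge1$. There are a distribution $\mathbb P$ with $d\in[1,R]$ and a vector $\bar b$ such that, for every $m\in[M,2M]$, the budget $b=m\bar b$ satisfies Assumption 1 and

$$
\mathbb P^m\Big\{(\delta_1,\ldots,\delta_m):\ \mathbb P\big\{\delta_{m+1}:\ D_m\ge\gamma\min\{R,\varphi(M)\}\big\}\ge1-\varepsilon\Big\}\ge1-\beta. \tag{7}
$$

In the exchange model $\bar b=0$. □

Section V gives a deterministic miniature of the construction, which may be read first.

*Proof:* Constants in $O(\cdot)$ depend only on $V,\varepsilon,\beta$. In particular, they do not depend on the parameters $\Lambda,B,\gamma_0$ introduced below.

*Step 1: Common set-up.* Agents are drawn from finitely many classes. Each agent has a *role* $w$, which fixes a profile $v_w$ and a limit $d_w$. Its column is $\sigma v_w$, where $\sigma=1$ in the packing model and $\sigma$ is an independent fair sign in the exchange model. Agents of one role, $e$, are called *drivers*. They have limit $Q$ and probability at least $1-\varepsilon$.

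Costs are given by (2), with $\zeta$ independent and uniform. We take $c^{(1)}=-\mathbf 1^\top a$. We take $c^{(2)}=-1$ for drivers and $c^{(2)}=0$ otherwise. The number $c^{(3)}$ is zero unless specified. Put

$$
\bar b=\mathbb E[\chi_wd_wa],\qquad \chi_e=1,\qquad \chi_w=\tfrac12\quad(w\ne e).
$$

Then $\bar b=0$ in the exchange model and $\bar b\ge0$ in the packing model. Thus $x=0$ is always feasible. Costs have conditional densities, so Assumption 1 holds.

Call a feasible point *full* if it meets all budgets with equality and all drivers are at their limits. By Proposition 2, if a full point exists, then the minimizer is full and minimizes the third cost among full points.

Let $Z_w$ be the sum of $\sigma_i$ over the incumbents of role $w$, minus its expectation. Put $t=0$ before the arrival, and $t=\sigma_{m+1}$ after the arrival of a driver. For full points the budget equation reads

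$$
\sum_{i\text{ not a driver}}a_i\Big(x_i-\frac{d_i}2\Big)=-\sum_w\chi_wd_wZ_wv_w-tQv_e. \tag{8}
$$

The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that an empirical distribution function of $m$ samples deviates by more than $u$ somewhere with probability at most $2\exp(-2mu^2)$. Given an ordering of the classes, there is therefore an event $\mathcal E$ of probability at least $1-\beta/2$ on which every run of consecutive classes contains its expected number of incumbents up to $O(\sqrt M)$. We keep classes with equal role and sign consecutive. Then $Z_w=O(\sqrt M)$ on $\mathcal E$.

*Step 2: The rate $\sqrt M$.* Use a single profile. Drivers have probability $1-\varepsilon$ and limit $Q=\min\{R,\gamma_0\sqrt M\}$, which is at least one for large $M$. The other agents, called *probes*, have limit one.

On $\mathcal E$, equation (8) requires $\sum_{\text{probes}}\sigma_i(x_i-1/2)$ to take a value of size $O(Q\sqrt M)=O(\gamma_0M)$. For large $M$, the probes can realize every value of modulus at most $\varepsilon M/4$. With $\gamma_0\le1$ small, full points thus exist before and after a driver arrives. The sum changes by $Q$, so at least $Q$ probes move.

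This proves (7) if $V$ is series-parallel or $R<\sqrt M$. Assume from now on that neither holds.

*Step 3: The distribution for the rate $M$.* There are an independent set $C\subset V$, $r\in\{1,2\}$ and $\alpha\in(0,1)$ with the following property. For some independent vectors $u_0,\ldots,u_r$ of $\mathbb R^p/\operatorname{span}C$, each vector $w$ in the list

$$
e=\sum_{j=1}^ru_j,\qquad f=u_0,\qquad g_j=u_j+(1-\alpha)u_0,\qquad h_j=u_j-\alpha u_0\qquad(1\le j\le r) \tag{9}
$$

satisfies $v_w\equiv\kappa_ww$ for some profile $v_w$ and some $\kappa_w\ne0$.

For a $U_{2,4}$ minor, take $r=1$. Among its four lines, choose as axes two that are not adjacent in cyclic order. The other two have slopes of opposite signs, and we rescale an axis so that these slopes differ by one. For an $M(K_4)$ minor, take $r=2$ and $\alpha=1/2$. The vectors (9) are then the pairwise differences of the affinely independent points $0,g_1,h_1,e$. They represent $M(K_4)$, and Fact 3 applies.

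We will choose $\Lambda\ge1$, $B\ge1$, a new $\gamma_0\in(0,1]$, and $M_0$, in this order. Set

$$
Q=\min\{R,\gamma_0M\},\qquad \nu=\Lambda Q,\qquad \rho=\nu/\sqrt M,\qquad K=\lfloor\sqrt M/B\rfloor.
$$

For large $M$ we have $1\le\rho\le Q\le R$ and $K\ge\sqrt M/(2B)$. The non-drivers are as follows.

- *Probes* have role $f$, limit $1$ and probability $\theta$.
- Each profile in $C$ defines a *buffer* role, with limit $Q$ and probability $\theta$.
- *Relays* have limit $\rho$ and are divided into stages $j=1,\ldots,r$ and blocks $k=1,\ldots,2K$. Each odd block of stage $j$ has role $g_j$ and probability $\theta\alpha/(K|\kappa_{g_j}|)$. Each even block has role $h_j$ and probability $\theta(1-\alpha)/(K|\kappa_{h_j}|)$. A relay of role $w$ in block $k$ has $c^{(3)}=k\sigma\kappa_w$.

Choose $\theta>0$, depending only on $V$ and $\varepsilon$, so that these probabilities sum to at most $\varepsilon$. All remaining agents are drivers. In the definition of $\mathcal E$, order the classes of each relay role and sign by increasing $k$.

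*Step 4: Reduction to scalar problems.* For a non-driver of role $w$ put $\xi_i=\sigma_i\kappa_w(x_i-d_w/2)$, with $\kappa_w=1$ for buffers. This variable ranges over a centered interval of length $|\kappa_w|d_w$. The expected total length of the intervals in a block is $\alpha W$ for odd blocks and $(1-\alpha)W$ for even blocks, where

$$
W=\theta m\rho/K=O(B\nu).
$$

Reduce (8) modulo $\operatorname{span}C$ and take coordinates. On $\mathcal E$ we obtain

$$
\sum_{i\in\text{stage }j}\xi_i=S_j-t\kappa_eQ\qquad(1\le j\le r), \tag{10}
$$

$$
\sum_{\text{probes}}\xi_i=S_0-\sum_{j=1}^rF_j,\qquad F_j=(1-\alpha)\sum_{\text{role }g_j}\xi_i-\alpha\sum_{\text{role }h_j}\xi_i. \tag{11}
$$

Here $S_0,\ldots,S_r$ do not depend on $t$, and

$$
S_0=O(\nu),\qquad S_j=Y+O(\nu)\quad(j\ge1),\qquad Y=-\kappa_eQZ_e.
$$

Since $C$ is independent, the rest of (8) just prescribes the sum of $\xi_i$ over each buffer role.

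Up to a constant, the third cost is the sum of $k\xi_i$ over the relays. Relax the problem by treating the probe sum and the buffer sums as unrestricted. Each stage then separately minimizes its cost subject to (10). It does so by raising its blocks from their lower to their upper ends in order of increasing $k$. The optimal block sums are unique.

*Step 5: The marginal block.* For $0\le k\le2K$, let $T_{j,k}$ be the left side of (10) when the first $k$ blocks are at their upper ends and the others at their lower ends. Its expectation $\tau_k$ is increasing in $k$ and does not depend on $j$. On $\mathcal E$ we have $T_{j,k}=\tau_k+O(\nu)$. Since $Q\le\nu$, there is a constant $J=O(1)$ such that, on $\mathcal E$,

$$
|T_{j,k}-\tau_k|+|S_j-t\kappa_eQ-Y|<J\nu\qquad\text{for all }j,k,t. \tag{12}
$$

Moreover, $\tau_{2K}=-\tau_0=KW/2\ge\theta\Lambda Q\sqrt M/2$, whereas $Y=O(Q\sqrt M)$ on $\mathcal E$. Choose $\Lambda$ so that $\tau_0<Y<\tau_{2K}$ on $\mathcal E$.

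Up to a shift, $Z_e$ is a sum of $m$ i.i.d. non-constant integer variables whose law depends only on $V$, $\varepsilon$ and the model. Each atom of such a sum has probability $O(m^{-1/2})$ [17, Ch. III]. Hence

$$
\Pr\big(|Y-\tau_k|<J\nu\text{ for some }k\big)\le(2K+1)\Big(\frac{2J\Lambda}{|\kappa_e|}+1\Big)O(M^{-1/2})=O(\Lambda/B).
$$

Choose $B$ to make this at most $\beta/2$. With probability at least $1-\beta$, the event $\mathcal E$ holds and $Y$ is at distance at least $J\nu$ from all the $\tau_k$. Fix such a population, and let $k$ satisfy $\tau_{k-1}<Y<\tau_k$. By (12),

$$
T_{j,k-1}<S_j-t\kappa_eQ<T_{j,k}\qquad\text{for all }j,t.
$$

Thus the same block $k$ is partly raised in every stage, both before and after a driver arrives.

*Step 6: The relaxation is exact.* In the configuration defining $T_{j,l}$, the expectation of $F_j$ is $0$ for even $l$ and $\alpha(1-\alpha)W$ for odd $l$, because consecutive blocks cancel. On $\mathcal E$, the deviation from this expectation is $O(\nu)$. Between successive configurations $F_j$ is obtained by linear interpolation.

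The probe sum required by (11) is therefore $O(B\nu)=O(B\Lambda\gamma_0M)$. For large $M$, the probes can realize every value of modulus at most $|\kappa_f|\theta M/4$. Choose $\gamma_0$ so that this suffices.

Once $\sqrt M\ge B$, the right side of (8) and the contributions of relays and probes are all $O(\Lambda Q\sqrt M)$. So are the required buffer sums. Each buffer role can realize every value of modulus at most $\theta MQ/4$, which suffices for large $M$.

The relaxed optimum thus extends to a full point. By Step 1, the true minimizer has the same block sums, before and after the arrival.

*Step 7: Displacement.* The arrival of a driver changes the sum in block $k$ of every stage by the same amount $-t\kappa_eQ$, and leaves the other blocks unchanged. By (11), the probe sum changes in modulus by at least $\min\{\alpha,1-\alpha\}|\kappa_e|Q$. One probe accounts for at most $|\kappa_f|$ of this change. Therefore

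$$
D_m\ge\min\{\alpha,1-\alpha\}\frac{|\kappa_e|}{|\kappa_f|}\,\gamma_0\min\{R,M\}.
$$

The newcomer is a driver with probability at least $1-\varepsilon$, which proves (7). ∎

*Corollary 1:* Fix $V$ and either model. There are $\gamma_1,\gamma_2>0$ such that, for all sufficiently large $m$ and all $R\ge1$,

$$
\gamma_1\min\{R,\varphi(m)\}\le\overline D(m,R)\le\gamma_2\min\{R,\varphi(m)\}.\qquad\square
$$

*Proof:* For the lower bound, use Theorem 2 with $M=m$ and $\varepsilon=\beta=1/2$. For the upper bound, use $D_m\le m$, Proposition 1 ii) and Theorem 1. ∎

The bound $\min\{m,2p+\Gamma R\}$ holds even for adversarially chosen agents. Independence therefore improves its order exactly when $V$ is series-parallel.

The distribution in Theorem 2 depends on $M$. In the exchange model, fixing the distribution and the budget once and for all, as in [1], does not restore any universal sublinear rate.

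*Corollary 2:* Consider the exchange model with $b=0$, and suppose that $V$ is not series-parallel. For every positive sequence $\omega_m\to0$ there is a single distribution, possibly with unbounded support, that satisfies Assumption 1 and has $\mathbb ED_m\ge\omega_mm$ for infinitely many $m$. □

*Proof:* Let $\mathbb P_M$ be the distribution constructed for $R=M$ and $\varepsilon=\beta=1/2$. It has $\mathbb ED_n\ge\gamma M/4$ for $M\le n\le2M$. Start from $\mathbb P^{(0)}=\mathbb P_{M_0}$.

At step $k\ge1$, choose $0<\mu_k\le2^{-k}$ with $\mu_km_l(m_l+1)\le2^{-k}$ for all $1\le l<k$. Then choose $m_k$, larger than its predecessors, and put $M=\lceil2\mu_km_k/3\rceil$. We take $m_k$ so large that

$$
M\ge M_0,\qquad \Pr\big(M\le\operatorname{Bin}(m_k,\mu_k)\le2M\big)\ge\tfrac12,\qquad \frac{\gamma\mu_k^2m_k}{12}\ge\omega_{m_k}m_k+2.
$$

Under $\mathbb P^{(k)}$, an agent is drawn from $\mathbb P^{(k-1)}$ with probability $1-\mu_k$. Otherwise it is drawn from $\mathbb P_M$ and its limit is multiplied by a number $s$.

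Since $b=0$, dividing all limits by $s$ does not affect $D_{m_k}$. After this division, let $s\to\infty$. The limits of the agents from $\mathbb P^{(k-1)}$ tend to zero. The minimizer with these agents deleted remains feasible for every $s$, so every limit point of the minimizers is feasible and optimal for that reduced program. By uniqueness, the minimizers converge to its minimizer.

An incumbent displaced in the reduced program is therefore displaced for all large $s$. Fatou's lemma gives

$$
\liminf_{s\to\infty}\mathbb ED_{m_k}\ge\mu_k\cdot\frac12\cdot\frac{\gamma M}4\ge\omega_{m_k}m_k+2.
$$

Fix $s$ with $\mathbb ED_{m_k}\ge\omega_{m_k}m_k+1$.

The distributions $\mathbb P^{(k)}$ converge in total variation to a countable mixture $\mathbb P$. Its costs have conditional densities, so it satisfies Assumption 1. Replacing $\mathbb P^{(k)}$ by $\mathbb P$ changes $\mathbb ED_{m_k}$ by at most $m_k(m_k+1)\sum_{l>k}\mu_l\le1$. ∎

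### D. Interpretation in charging and loading problems

Suppose that each electric vehicle draws a constant power $x_i\le d_i$ over a window of consecutive time slots, and that each of the $p$ slots has a power budget. The profiles are the indicators of intervals, and taking consecutive differences shows that they represent $M(K_{p+1})$. With at most two slots, and no restriction on the ratio of the limits, the worst expected number of revised schedules is of order $\sqrt m$. With three or more slots it is of order $m$.

Many constraints need not cause this behaviour. Consider a single slot and a radial feeder with $p$ lines, where a vehicle uses the lines between its node and the substation. The path indicators and the coordinate vectors represent the graph obtained from the tree by joining every node to the root. Deleting the root leaves a forest, so this graph has no $K_4$ minor. The bound $4\sqrt m+4p$ therefore holds for every such feeder.

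In the cargo loading problem of [2], the two resources are weight and volume. Four distinct densities give a $U_{2,4}$ minor with $C=\emptyset$. Goods of these four densities suffice for linear displacement.

## V. TWO EXAMPLES

The first example shows the mechanism of Theorem 2 without randomness. Take the exchange model with $p=2$ and $b=0$, and the following agents:

- $N$ drivers with column $(1,0)$, limit $1$ and cost $-(H+1)$, where $N<H$;
- relays $k=1,\ldots,H$ with column $(-1,(-1)^k)$, limit $1$ and cost $k$;
- $n$ probes with column $(0,1)$, limit $1/n$ and cost $0$.

The optimum serves all drivers through the $N$ cheapest relays. The probes must then consume a total of $1$ if $N$ is odd and $0$ if $N$ is even. One more driver displaces every probe, whatever the value of $N$. This is why fluctuations of order $\sqrt m$ in the number of drivers do not remove the effect.

The second example shows that Theorem 1 needs scalar agents. Take one resource with an inequality budget $m+1/2$, and give every agent two variables with column $1$. The first has limit $1$ and a cost uniform on $(-3,-2)$. The second has limit $1/(2m)$ and an independent cost uniform on $(-1,0)$. With $m$ agents, all variables are at their limits. With $m+1$ agents, the first variables take the whole budget and every second variable drops to zero. All $m$ incumbents are displaced.

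## VI. CONCLUDING REMARKS

We determined how much of the a priori stability found in [1] survives local limits, for scalar agents in the exchange and packing models. For series-parallel profiles, the expected fraction of displaced incumbents is $O(m^{-1/2})$ at fixed $p$, and this rate is optimal. For all other profiles, no vanishing distribution-free bound exists unless the ratio of the local limits is restricted.

Two questions remain open: i) the best constant multiplying $\sqrt m$ in (5); ii) the order of the displacement when the limits are comparable but the profiles range over a continuum.
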